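# Singularity of the Ring for Deterministic $n-1$-strong-equilibrium in Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed consensus with rational agents has no $n-1$-strong-equilibrium when $n$ is even, and has one in a synchronous ring when $n$ is odd. We ask which other topologies have one. The network is synchronous, the inputs are uniform bits, and a coalition communicates only over the links.

We prove that, up to finitely many exceptions, odd rings are the only planar networks with a deterministic $n-1$-strong-equilibrium. The same holds for networks that exclude any fixed minor.

We then show that determinism is essential. For odd $n\ge7$, the planar network $K_{2,n-2}$ has no deterministic $n-1$-strong-equilibrium, but it has a randomized one, which uses four rounds and very long messages.

## I. INTRODUCTION

In distributed consensus, $n$ processors must agree on the input of one of them. A rational processor may prefer one decision to the other, and may join a coalition in order to obtain it [1, 2]. We use the model of [1–4].

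**Definition 1** (Network). *The network is a connected graph $G=(V,E)$ with $n\ge3$ nodes, each of which knows $G$ and its own place in it. The inputs $x_v$ are independent uniform bits. In every round each node sends a message, possibly empty, to each neighbor. The message depends on the node's input, its coins, and the messages it received in earlier rounds.*

**Definition 2** (Utility and Solution Preference). *A final state is legal if all nodes decide the same value and that value is some node's input. A consensus algorithm reaches a legal state whenever all nodes follow it. An agent's utility in a legal state depends only on the value decided, and no erroneous state is better than a legal one.*

**Definition 3** ($k$-Strong-Equilibrium). *A consensus algorithm is a $k$-strong-equilibrium if, for all such utilities, every coalition of at most $k$ nodes and every value of its inputs, no deviation raises the expected utility of a member. The members may plan their deviation in advance. During the run they communicate only over the links of $G$.*

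Afek *et al.* [1] gave consensus algorithms for rings and complete networks. Jacob-Fanani and Harel [3] proved that an $n-1$-strong-equilibrium is impossible in every topology when $n$ is even, and that for odd $n$ it must decide the XOR of the inputs. They also obtained an $n-2$-strong-equilibrium in even rings.

Afek, Harel, Jacob-Fanani and Sulamy [4] showed that, for odd $n$, a deterministic $n-1$-strong-equilibrium is equivalent to a deterministic solution of a problem they call resilient input sharing. They do not determine the networks in which that problem can be solved, and they leave randomized algorithms open. Topological lower bounds are known for fair leader election in asynchronous networks [5]. In the present model, we know of no earlier impossibility result for a 2-connected network of odd size.

In this paper we extend the impossibility result of [3] to odd $n$, for deterministic algorithms, in every sufficiently large network that excludes a fixed minor and is not a ring (II). For example, adding any single chord to a large odd ring leaves no deterministic $n-1$-strong-equilibrium. We then construct a randomized equilibrium in planar networks that have no deterministic one (III). Thus, although coins cannot change the decision rule, they enlarge the set of networks in which it can be implemented.

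## II. SINGULARITY OF THE RING FOR DETERMINISTIC ALGORITHMS

**Theorem 1** (Singularity of the Ring). *For every $h$ there is $n_0(h)$ such that a network with no $K_h$ minor and with $n\ge n_0(h)$ nodes has a deterministic $n-1$-strong-equilibrium if and only if it is a ring and $n$ is odd.*

*Proof.* In an odd ring, pass all inputs clockwise for $n-1$ rounds and decide their XOR [1, 3]. A node's predecessor cannot learn that node's input before sending its last message. Hence an honest node's decision is uniform under every deviation.

For the converse, fix a deterministic $n-1$-strong-equilibrium in $G$. We first derive timed paths between every two nodes (Lemmas 1.2–1.4). Their timing restricts long paths of degree-2 nodes (Lemmas 1.5–1.7) and nodes that have short detours around them (Lemma 1.8). Finally, we show that a large minor-free network other than a ring violates these restrictions.

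We will use two published facts.

**Fact A** (Mader [6]). *For every $h$ there is an integer $c$ such that every graph with no $K_h$ minor has average degree at most $c$.*

**Fact B** (Uniform quasi-wideness [7]). *For all $h,r$ there is $\kappa$ such that for every $m$ there is $N$ with the following property. If $G$ has no $K_h$ minor and $Z$ is a set of at least $N$ nodes, then there is a set $S$ of at most $\kappa$ nodes such that some $m$ nodes of $Z\setminus S$ are at pairwise distance greater than $r$ in $G-S$.*

The first lemma is from [3, 4]. We include a short proof.

**Lemma 1.1.** *The decision is the XOR of the inputs, and $n$ is odd.*

*Proof.* Fix $v$, and let $p(y)$ be the probability of deciding 1 when the other nodes run the algorithm on inputs $y$. Suppose their true inputs $y^*$ contain both values. Then any common decision is legal, they may prefer either value, and they may pretend to hold any $y$. So $p(y)=p(y^*)$ for all $y$.

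Validity gives $p(0,\dots,0)\le\frac12\le p(1,\dots,1)$. Thus $p\equiv\frac12$, so flipping $x_v$ always flips the decision. The all-0 input shows that the decision is the XOR, and the all-1 input shows that $n$ is odd. ∎

We will use the following notation:

1. $d$ is distance in $G$, and $d_v$ is distance in $G-v$.
2. The *slot* $(a,b,t)$ is the transmission from $a$ to $b$ in round $t$.
3. *Run $0$*, *run $v$* and *run $vz$* are the honest runs in which the set of nodes with input 1 is $\emptyset$, $\{v\}$ and $\{v,z\}$, respectively.
4. When a pair $v\ne z$ is under discussion, $D$ is the set of slots on which runs $0$ and $vz$ differ, and
$$\tau_v(y)=\min\{t+d_v(u,y):(v,u,t)\in D\}.$$
This is the earliest round by whose end the coalition $V\setminus\{v\}$ can tell $y$ that $v$ has departed from run $0$. We define $\tau_z$ symmetrically.

We will repeatedly trace differences backwards. Suppose the inputs of two runs differ exactly on a set $X$, and take a slot on which the runs differ. If its sender is not in $X$, that sender received a differing message in an earlier round. Pass to the earliest such message and repeat. This produces a *chain*: a walk of differing slots, with increasing rounds and distinct senders, in which exactly the first sender belongs to $X$.

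The next lemma is a two-run form of the observation in [4] that a node must not take new information from a neighbor who could know its input.

**Lemma 1.2.** *For all $v\neq z$ there is a chain $P_{zv}$ in $D$ from $z$ to $v$, each of whose slots $(a,b,t)$ satisfies $t\le\tau_v(a)$.*

*Proof.* We first show that some $(w,v,t^*)\in D$ has $t^*\le\tau_v(w)$. Assume not, and let $V\setminus\{v\}$ deviate as follows. A member raises a flag when $v$ sends it a message different from that of run $0$, and flags are flooded through $G-v$. A neighbor of $v$ sends to $v$ its messages from run $0$ until it has a flag, and its messages from run $vz$ afterwards. All members decide 0.

If $x_v=0$, no flag is raised and $v$ sees run $0$. If $x_v=1$, then by induction $v$ sees run $vz$: a neighbor $w$ that starts round $t$ without a flag has $t\le\tau_v(w)$, so its two possible messages coincide. By Lemma 1.1, $v$ decides 0 in both cases. A coalition that holds a 0 and prefers 0 therefore gains, a contradiction.

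Trace $(w,v,t^*)$ backwards. The chain cannot start at $v$, since that would give $\tau_v(w)<t^*$. So it starts at $z$. If a slot $(a,b,t)$ of the chain had $t>\tau_v(a)$ and were followed by $j$ more slots, then $\tau_v(w)\le\tau_v(a)+j<t+j\le t^*$, which is false. ∎

In particular, if $P_{zv}$ enters an interior node $y$ in round $t$, then

$$(1)\qquad \tau_z(y)\le t<\tau_v(y).$$

Hence $P_{zv}$ and $P_{vz}$ have no common interior node. It follows that $G$ has no cut vertex, so all distances $d_v$ are finite.

Runs $0$ and $v$ have different decisions, so they differ on some slot. Let $s_v$ be the first round in which they differ. In that round only $v$ sends differing messages. Let $U_v$ be the set of their recipients.

**Lemma 1.3.** *For every $z\ne v$, the first slots of $D$ sent by $v$ are exactly $(v,u,s_v)$ for $u\in U_v$. Moreover, $s_v\le\tau_z(v)$.*

*Proof.* Let $t$ be the first round in which $v$ sends a slot of $D$. The first slot of $P_{vz}$ shows that $t\le\tau_z(v)$. If $v$ received a slot of $D$ before round $t$, its chain would have to start at $z$, giving $\tau_z(v)<t$.

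So in run $vz$, node $v$ receives the messages of run $0$ before round $t$. In run $v$ it receives them before round $s_v$. It therefore sends the same messages in runs $v$ and $vz$ through round $\min(t,s_v)$. This forces $t=s_v$ and proves the lemma. ∎

Fix $u_v\in U_v$ and define
$$\sigma_v(y)=s_v+d_v(u_v,y).$$
This function does not depend on $z$, and $\tau_v\le\sigma_v$ for every $z$. Call a node $v$ of degree 2 *directed* if $|U_v|=1$, in which case it *points* to $u_v$. Otherwise call it *undirected*.

**Lemma 1.4.** *If $v$ is directed and $z\ne v$ is not adjacent to $v$, then $P_{vz}$ leaves $v$ through $u_v$, and $P_{zv}$ enters $v$ through its other neighbor. Any two undirected nodes are adjacent.*

*Proof.* Let $v$ have degree 2, let $z$ be non-adjacent to $v$, and suppose $P_{zv}$ enters $v$ from some $u\in U_v$ in round $t$. Then $t\le\tau_v(u)\le s_v$. The chain $P_{vz}$ starts no later than round $\tau_z(v)\le t$, so it starts in round $s_v$. By disjointness it uses the other neighbor of $v$. Thus $v$ is undirected. Together with disjointness, this proves the first claim.

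If $v$ is undirected, the supposition holds for every non-adjacent $z$. The chain $P_{zv}$ has at least two slots, starts no earlier than $s_z$, and ends by $s_v$. Hence $s_z<s_v$. For two non-adjacent undirected nodes this would hold in both directions. ∎

A *thread* is a path all of whose nodes have degree 2 in $G$.

**Lemma 1.5.** *Two non-adjacent directed nodes $v,v'$ of a thread $X$ point the same way along $X$, and $\sigma_v(y)\ne\sigma_{v'}(y)$ for every $y\notin X$.*

*Proof.* The paths $P_{vv'}$ and $P_{v'v}$ form a cycle, which must contain $X$. One of them, say $P_{vv'}$, is the segment of $X$ between the two nodes. Let $j$ be its length. By Lemma 1.4, both nodes point in the direction of this segment.

In $G-v$, every path from $u_v$ to $y$ follows the segment and continues to $u_{v'}$. In $G-v'$, the rest of the segment is a dead end. Therefore $d_v(u_v,y)=j+d_{v'}(u_{v'},y)$. By Lemma 1.3, $s_{v'}\le\sigma_v(v')\le s_v+j-1$. Hence $\sigma_{v'}(y)<\sigma_v(y)$. ∎

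**Lemma 1.6.** *Let $r\ge1$ be an integer, and let $T\subseteq G$ be a rooted tree whose nodes at depths in $(r,11r]$ all have degree 2 in $G$. Then $T$ has at most two nodes at depth $11r$.*

*Proof.* Otherwise, $T$ contains three disjoint threads running from depth $r+1$ to depth $11r$. On each, choose the $4r+1$ nodes at depths $r+1,r+3,\dots,9r+1$. The chosen nodes are pairwise non-adjacent, so at most one is undirected. Discard it.

The remaining chosen nodes of each thread point the same way. Hence two of the threads, $X$ and $Y$, both point towards the root or both point away from it. Let $a$ and $b$ be the nodes at depth $r$ from which $X$ and $Y$ hang. Take remaining chosen nodes $v\in X$ and $z\in Y$.

Since $P_{zv}$ leaves through $u_z$ no earlier than round $s_z$, it enters each of its nodes $y$ no earlier than round $\sigma_z(y)$. By (1), $\sigma_z<\sigma_v$ on its interior. Likewise, $\sigma_v<\sigma_z$ on the interior of $P_{vz}$.

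If the threads point towards the root, then $a$ is interior to $P_{vz}$ and $b$ to $P_{zv}$. If they point away, then $a$ is interior to $P_{zv}$ and $b$ to $P_{vz}$. In both cases $\sigma_v-\sigma_z$ is positive at one of $a,b$ and negative at the other.

The tree path from $a$ to $b$ avoids $v$ and $z$ and has length at most $2r$. So each of $\sigma_v,\sigma_z$ changes by at most $2r$ between $a$ and $b$. Together these give
$$|\sigma_v(a)-\sigma_z(b)|<2r.$$
For fixed $z$ this leaves $4r-1$ possible values of $\sigma_v(a)$. There are at least $4r$ choices of $v$, contradicting Lemma 1.5. ∎

Call $v$ *$R$-tight* if every two of its neighbors are within distance $R$ in $G-v$. By Lemma 1.2 and $\tau_v\le\sigma_v$,

$$(2)\qquad \text{if $v$ is $R$-tight, then all slots of $P_{zv}$ lie in rounds } s_z,\dots,s_v+R.$$

**Lemma 1.7.** *If some node $z$ is $R$-tight, then every thread has at most $4R+13$ nodes.*

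*Proof.* Otherwise, some thread of $2R+7$ nodes avoids $z$. Its $R+3$ nodes in even positions are adjacent neither to one another nor to $z$, and at least $R+2$ of them are directed. For each directed one $v$, the chain $P_{vz}$ leaves through $u_v$, so it ends no earlier than round $\sigma_v(z)$. Lemma 1.3 and (2) give
$$s_z\le\sigma_v(z)\le s_z+R.$$
This allows only $R+1$ values, contradicting Lemma 1.5. ∎

**Lemma 1.8.** *If $G$ has no $K_h$ minor, the number of $R$-tight nodes is at most a constant $M(h,R)$.*

*Proof.* By (2), $s_v$ takes at most $R+1$ values on $R$-tight nodes. Suppose there are sufficiently many such nodes. Then Fact B gives a set $S$ and more than $(R+2)^{2|S|}$ $R$-tight nodes outside $S$, which share a value $s_v=s$ and are at pairwise distance greater than $R+1$ in $G-S$.

Define $\alpha_v$ like $\tau_v$, but using the slots on which runs $0$ and $v$ differ. Note that $\alpha_v\ge s$. The *type* of $v$ is
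$$\big(\min(\alpha_v(y)-s,\,R+1),\ \min(d(v,y),\,R+1)\big)_{y\in S}.$$
Two of the selected nodes, $v$ and $z$, have the same type. Name them so that $t_0:=\alpha_v(z)\le\alpha_z(v)$.

We claim that through round $t_0$ of run $vz$, node $v$ sends what it sends in run $v$, and $z$ sends what it sends in run $z$.

By tracing, $z$ in run $v$ and $v$ in run $z$ receive the messages of run $0$ before round $t_0$. So they send as in run $0$ through round $t_0$. Assume the claim holds before some round $t\le t_0$. Before round $t$, the slots of $z$ that distinguish run $v$ from run $vz$ are then those that distinguish run $0$ from run $z$. If $v$ received different messages in runs $v$ and $vz$ before round $t$, tracing would give $\alpha_z(v)<t$, which is false. So $v$ sends the same messages in round $t$ of both runs. The same argument applies to $z$, and the claim follows.

The slot attaining $\alpha_v(z)$ has round at most $t_0$, so it lies in $D$. Hence $\tau_v(z)\le t_0$. By Lemma 1.2, $P_{zv}$ starts by round $t_0$, so its first slot distinguishes runs $0$ and $z$.

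By (2), $P_{zv}$ has at most $R+1$ slots. It therefore enters an interior node $y\in S$ in some round $t$, with $\alpha_z(y)\le t\le s+R$ and $d(z,y)\le R$. Equality of types gives
$$\alpha_v(y)=\alpha_z(y)\le t,\qquad d(v,y)=d(z,y).$$
Consider the slot attaining $\alpha_v(y)$.

**Case 1:** Its round is at most $t_0$. Then it lies in $D$, so $\tau_v(y)\le t$.

**Case 2:** Its round exceeds $t_0$. Then $\alpha_v(y)\ge t_0+d(v,y)$. A shortest path from $z$ to $y$ avoids $v$, because $d(v,y)=d(z,y)$. So $\tau_v(y)\le\tau_v(z)+d(z,y)\le\alpha_v(y)\le t$.

Both cases contradict (1). ∎

**Proof of Theorem 1** (conclusion). By Lemma 1.1, $n$ is odd. Assume that $G$ has no $K_h$ minor and is not a ring. We bound $n$ in terms of $h$. The device of contracting cells of bounded radius comes from work on minors in graphs of large girth [8].

As $G$ has no cut vertex, its minimum degree is at least 2. As it is not a ring, it has a *branch node*, meaning a node of degree at least 3. With $c$ from Fact A, put
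$$p=2c+2,\qquad \rho=11^{3p+2},\qquad R=22\rho p+132\rho+2,\qquad M=M(h,R).$$

Choose a maximal set of branch nodes at pairwise distance greater than $2\rho$. Grow a breadth-first forest from all of them simultaneously, stopping at depth $22\rho$. Call the node set of each tree a *cell*. A cell contains the ball of radius $\rho$ around its root.

By maximality, every node farther than $2\rho$ from all roots has degree 2. Lemma 1.6 with $r=2\rho$ shows that each cell has at most two nodes at depth $22\rho$. Only these nodes can have a neighbor outside all cells.

For a cell $C$, choose one edge to each adjacent cell. The *portals* of $C$ are the ends of these edges in $C$, together with its nodes at depth $22\rho$. Every node of an adjacent cell can reach a portal within $44\rho+1$ steps, using no other node of $C$. Therefore:

(3) *If $v\in C$ is not a portal, and $G[C\setminus\{v\}]$ is connected with diameter at most $\Delta$, then $v$ is $(\Delta+88\rho+2)$-tight.*

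Taking $\Delta=44\rho$, every leaf of a cell's tree is a portal or is $R$-tight.

We claim that a cell $C$ with at most $p$ portals contains an $R$-tight node. Assume not. Then its tree has at most $p$ leaves, so $|C|\le22\rho p+1$. By (3), every non-portal of $C$ is a cut vertex of $G[C]$.

Form the auxiliary tree that joins each node of $C$ to the blocks of $G[C]$ containing it. Its leaves are the non-cut vertices, so it has at most $p$ leaves. The degrees of its vertices of degree at least 3 therefore sum to at most $3p$. A node of degree at least 3 in $G[C]$ lies in at least three blocks, or in a block with at least three nodes. Hence there are at most $3p$ such nodes.

Nodes at distance less than $\rho$ from the root have all their neighbors in $C$. So for some $r\in\{1,11,\dots,11^{3p}\}$, no branch node is at distance in $(r,11r]$ from the root. Take a breadth-first tree of the ball of radius $11r$ around the root. It has at least three leaves, because the root is a branch node. By Lemma 1.6, one leaf has depth less than $11r$. All neighbors of that leaf are in the tree, so it is $22r$-tight, and hence $R$-tight. This contradiction proves the claim.

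The adjacency graph of the cells is a minor of $G$. By Fact A, at least half of the cells have at most $2c$ adjacent cells, and hence at most $p$ portals. The claim and Lemma 1.8 now show that an $R$-tight node exists and that there are at most $2M$ cells.

Every cell consequently has at most $2M+2$ portals, so its tree has at most $3M+2$ leaves. The nodes outside the cells form at most $4M$ threads, since each such thread is attached to a degree-2 node at depth $22\rho$. By Lemma 1.7,
$$n\le 2M\big(22\rho(3M+2)+1\big)+4M(4R+13).$$
The right side depends only on $h$. ∎

**Remark.** The threshold $n_0(h)$ must grow at least exponentially. Take a clique of $2j\ge4$ hubs, and an odd number $m\le\binom{2j}{j}$ of further nodes, each adjacent to exactly the hubs. This graph has treewidth $2j$, so it has no $K_{2j+2}$ minor. Give the further nodes distinct $j$-sets $S_v$ of hubs.

In round 1, the hubs exchange inputs, and each further node $v$ sends $x_v$ to $S_v$. In round 2, each further node sends its input to all hubs, and the hubs send everything they know to the further nodes. A hub reads every input directly from its owner. A further node $v$ reads $x_z$ from a hub in $S_z\setminus S_v$, and reads the hubs' inputs from a hub outside $S_v$. Nothing a node reads can depend on its own input, so deciding the XOR is a deterministic $n-1$-strong-equilibrium.

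## III. A RANDOMIZED $n-1$-STRONG-EQUILIBRIUM IN A PLANAR NETWORK

The network $K_{2,n-2}$ has two *hubs* $A,B$ and $m=n-2$ *spokes* $1,\dots,m$. Each spoke is adjacent to both hubs, and there are no other links.

**Theorem 2** (Randomization Is Stronger). *Let $n\ge7$. The network $K_{2,n-2}$ has no deterministic $n-1$-strong-equilibrium. It has a randomized four-round algorithm, with finite messages, that is an $n-1$-strong-equilibrium when $n$ is odd and an $n-2$-strong-equilibrium when $n$ is even.*

By [3], the coalition size for even $n$ cannot be improved.

*Proof.* Suppose a deterministic equilibrium exists. By Lemma 1.4, at most one spoke is undirected. Two directed spokes $v,z$ then point to the same hub. That hub is interior to both $P_{vz}$ and $P_{zv}$, contradicting (1).

In the randomized algorithm, each spoke gives one share of its input to each hub, and each share is tested through the other hub before the hubs can coordinate. This uses ideas from polynomial secret sharing [9] and from two-prover and relativistic commitments [10, 11].

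The difficulty is that the hubs may derive the other spokes' shares from those of the honest spoke. This is the problem of malleability [12, 13]. We give different spokes parameters of very different sizes, a device also used for non-malleable commitments [14]. An equilibrium needs the gain from cheating to be exactly zero, so we bound each error by a small multiple of the probability of being caught.

Put $\eta=1/(20m)$ and $|\Omega_0|=1$. For $i=1,\dots,m$ in order, define:

1. $d_i=m\big(m+\sum_{j<i}q_j\big)$.
2. $F_i$, a field whose size $q_i$ is a power of 2 with $q_i\ge18\eta^{-2}|\Omega_{i-1}|^3d_i$.
3. $\Omega_i$, the set of polynomials over $F_i$ of degree at most $d_i$.
4. $\lambda_i(a)\in\mathbb Z_4$, the image of the degree-$d_i$ coefficient of $a$ under a fixed map $F_i\to\mathbb Z_4$ that takes each value equally often.
5. $\chi_i(a,b)=0$ if $\lambda_i(a)+\lambda_i(b)\in\{0,1\}$, and $\chi_i(a,b)=1$ otherwise.

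**Algorithm 1.** Spoke $i$ chooses $(a_i,b_i)\in\Omega_i^2$ uniformly subject to $\chi_i(a_i,b_i)=x_i$. If $n$ is even, $A$ uses 0 in place of its input. A missing or malformed message is replaced by a fixed well-formed one.

*Round 1.*
- Each spoke $v$ chooses independent uniform challenges $k_{v,i},l_{v,i}\in F_i$ for every $i\ne v$. It sends the $k_{v,i}$ to $A$ and the $l_{v,i}$ to $B$.

*Round 2.*
- The hubs forward $k_{v,i}$ and $l_{v,i}$ to spoke $i$.
- Each spoke $i$ sends $a_i$ to $A$ and $b_i$ to $B$.
- $A$ sends $x_A$ to spoke 1, and $B$ sends $x_B$ to spoke 2.

*Round 3.*
- $A$ sends the list $(a_i)$ to all spokes, and $B$ sends the list $(b_i)$ to all spokes.
- Each spoke $i$ sends the answers $b_i(k_{v,i})$ to $A$ and the answers $a_i(l_{v,i})$ to $B$.
- Spoke 1 forwards $x_A$ to $B$, and spoke 2 forwards $x_B$ to $A$.

*Round 4.*
- Each hub sends each spoke $v$ the bit $x_A\oplus x_B$ and the answers it received to $v$'s challenges.
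- Spoke 2 forwards the list $(b_i)$ to $A$, and spoke 1 forwards the list $(a_i)$ to $B$.

*Decision.* A spoke aborts if an answer disagrees with the polynomial it received, or if the two copies of $x_A\oplus x_B$ differ. Every node that does not abort decides the XOR of its own input with the other nodes' inputs, taking $\chi_i(a_i,b_i)$ as the input of spoke $i$.

If all nodes comply, they decide the XOR of an odd number of inputs, so the final state is legal.

In the following lemmas one node is honest and all the others behave arbitrarily. We fix the others' inputs and coins, so their strategies are deterministic.

**Lemma 2.1.** *An honest hub that uses its true input makes a uniform decision.*

*Proof.* Consider $A$; the case of $B$ is symmetric. Through round 3, the only message of $A$ that depends on $x_A$ is its round-2 message to spoke 1. So the view of spoke 2 at the end of round 3 does not depend on $x_A$.

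The decision of $A$ is $x_A$ XORed with a function of messages received in round 2 and messages received from spoke 2 in rounds 3 and 4. None of these depends on $x_A$. ∎

Now let the honest node be a spoke $v$. Write $a,b$ for its shares, and $k=(k_i)$, $l=(l_i)$ for its challenges. Since $x_v$ is uniform and $\chi_v$ is balanced, $a,b,k,l$ are independent and uniform.

Information needs two rounds to pass between the hubs. This gives the following dependencies.

1. The set $Q(l)$ of at most $m$ points at which $B$ asks $v$ to evaluate $a$ depends only on $l$. The corresponding set $Q'(k)$ for $b$ depends only on $k$.
2. The shares of spoke $i\neq v$ reported to $v$ in round 3 have the form $f_i=f_i(a,k)$, from $A$, and $g_i=g_i(b,l)$, from $B$.
3. In round 4, $B$ reports answers $\varphi_i$ and a bit $y_B$, which are functions of $(b,k,l,a|_{Q(l)})$. Likewise, $A$ reports answers $\psi_i$ and a bit $y_A$, which are functions of $(a,k,l,b|_{Q'(k)})$.

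Spoke $v$ accepts exactly when $y_A=y_B$ and, for all $i\ne v$, $f_i(l_i)=\varphi_i$ and $g_i(k_i)=\psi_i$.

**Lemma 2.2.** *There are a set $P=P(k,l)\subseteq F_v$ with $|P|\le d_v$ and $Q(l)\subseteq P$, and functions $\hat f_i$ of $(b,k,l,a|_P)$, such that for every $i\neq v$,*
$$\mathbb P\big(f_i(l_i)=\varphi_i,\ \hat f_i\ne f_i\big)\le\eta\,\mathbb P\big(f_i(l_i)\ne\varphi_i\big).$$

*Proof.* Given $k$, call $i>v$ *local* if $f_i(\cdot,k)$ is determined by the values of $a$ on some set of at most $m$ points. Let $P$ be the union of:

- one such set for each local $i$;
- the set $Q(l)$;
- the sets $Q(l')$ for all $l'$ obtained from $l$ by changing one coordinate $i<v$.

Then $|P|\le m^2+m\sum_{i<v}q_i=d_v$.

Two distinct polynomials of $\Omega_i$ agree on at most a fraction $\delta=d_i/q_i$ of $F_i$.

**Case 1: $i>v$.** Condition on $k$. If $i$ is local, take $\hat f_i=f_i$.

Otherwise put $N=|\Omega_v|$. The range of $f_i(\cdot,k)$ contains at most $N$ polynomials. Call $l_i$ *good* if they take distinct values at $l_i$. Since $N\le|\Omega_{i-1}|$,
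$$\mathbb P(l_i\text{ is not good})\le N^2\delta\le\frac{\eta}{2N}\le\frac12.$$
Let $\hat f_i$ be a polynomial in the range with $\hat f_i(l_i)=\varphi_i$, or an arbitrary polynomial if there is none. If $l_i$ is good and the check passes, then $\hat f_i=f_i$. So the probability on the left is at most $\eta/(2N)$.

Now fix $b$ and any $l$ with $l_i$ good. Since $i$ is not local, there are $a,a'$ that agree on $Q(l)$ and have $f_i(a,k)\ne f_i(a',k)$. They give the same $\varphi_i$ but different values of $f_i(l_i)$, so the check fails for at least one of them. The check therefore fails with probability at least $1/(2N)$, as required.

**Case 2: $i<v$.** Condition on $a,b,k$ and on all coordinates of $l$ except $l_i$. This fixes $f_i$. For $j\in F_i$, let $W(j)$ be the answer $\varphi_i$ that $B$ would report if $l_i=j$. By the choice of $P$, the whole function $W$ can be computed from $(b,k,l,a|_P)$.

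The *score* of a polynomial is the fraction of $F_i$ on which it agrees with $W$. Let $\hat f_i$ have maximum score among the polynomials of $\Omega_i$ that take the value $W(l_i)$ at $l_i$.

Let $s$ be the score of $f_i$. The check fails with probability $1-s$. If it passes and $\hat f_i\ne f_i$, then another polynomial of score at least $s$ agrees with $f_i$ at $l_i$. Put $\gamma=\eta/3$, so that $\delta\le\gamma^2/2$ and $2/\gamma$ is an integer.

- If $s>2/3$, there is no such polynomial, since it would agree with $f_i$ on more than a third of $F_i$.
- If $s\le\gamma$, the check passes with probability at most $\gamma$.
- If $\gamma<s\le2/3$, we use the usual list-decoding count. Fewer than $2/\gamma$ polynomials have score at least $\gamma$. Otherwise, by inclusion–exclusion, the agreement sets of $2/\gamma$ of them would cover a fraction at least $2-\binom{2/\gamma}{2}\delta>1$ of $F_i$. So the probability on the left is at most $2\delta/\gamma\le\gamma$.

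In the last two cases $1-s\ge1/3$, so $\gamma\le\eta(1-s)$. ∎

**Lemma 2.3.** *An honest spoke decides each value with probability at most $\frac12$.*

*Proof.* Apply Lemma 2.2, and its mirror image, which gives a set $P'$ and functions $\hat g_i$ of $(a,k,l,b|_{P'})$. Define
$$\Lambda=(k,l,a|_P,b|_{P'}),$$
$$X=\big(y_A,\ (f_i,\ f_i(l_i),\ \hat g_i,\ \psi_i)_{i\ne v}\big),\qquad Y=\big(y_B,\ (\hat f_i,\ \varphi_i,\ g_i,\ g_i(k_i))_{i\ne v}\big).$$
The event $X=Y$ says that $v$ accepts and that $\hat f_i=f_i$ and $\hat g_i=g_i$ for all $i\ne v$. Put $\varepsilon=\mathbb P(X\ne Y)$. Each check fails with probability at most $\varepsilon$, so Lemma 2.2 gives

$$(4)\qquad \mathbb P(v\text{ accepts},\ X\ne Y)\le2m\eta\varepsilon=\varepsilon/10.$$

Condition on $\Lambda$. The shares $a,b$ remain independent, $X$ is a function of $a$, and $Y$ is a function of $b$. At most $d_v$ evaluations of each share have been fixed, so its degree-$d_v$ coefficient remains uniform. Hence $\lambda_v(a)$ and $\lambda_v(b)$ are uniform.

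Let $\pi_u$ and $\pi'_u$ be the conditional probabilities of $X=u$ and $Y=u$. With $\omega=\sqrt{-1}$,
$$(-1)^{\chi_v(a,b)}=\operatorname{Re}\big((1-\omega)\,\omega^{\lambda_v(a)}\,\omega^{\lambda_v(b)}\big).$$
The functions $1,\omega^{\lambda_v(a)},\omega^{-\lambda_v(a)}$ are orthonormal, so Bessel's inequality gives
$$\big|\mathbb E[\mathbf 1_{X=u}\,\omega^{\lambda_v(a)}]\big|^2\le\tfrac12\pi_u(1-\pi_u).$$
The same holds for $Y$ and $b$. By independence and the AM–GM inequality,
$$\big|\mathbb E[\mathbf 1_{X=Y=u}(-1)^{\chi_v(a,b)}]\big|\le\sqrt{\frac{\pi_u(1-\pi_u)\pi'_u(1-\pi'_u)}{2}}\le\frac{\pi_u(1-\pi'_u)+\pi'_u(1-\pi_u)}{2\sqrt2}.$$
Summed over $u$, the right side equals $\mathbb P(X\ne Y\mid\Lambda)/\sqrt2$.

On the event $X=Y=u$, the decision of $v$ is $\chi_v(a,b)$ XORed with a bit determined by $u$. Summing over $u$ and averaging over $\Lambda$, we get for each $e\in\{0,1\}$

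$$(5)\qquad \mathbb P(v\text{ decides }e,\ X=Y)\le\frac{1-\varepsilon}2+\frac{\varepsilon}{2\sqrt2}.$$

Combining (4) and (5),
$$\mathbb P(v\text{ decides }e)\le\frac12-\varepsilon\Big(\frac12-\frac1{2\sqrt2}-\frac1{10}\Big)\le\frac12.$$
∎

**Proof of Theorem 2** (conclusion). Every coalition of the stated size leaves out a node that uses its true input. If the coalition complies, each value is therefore decided with probability $\frac12$, whatever the coalition's inputs. If it deviates, Lemmas 2.1 and 2.3 show that each value is the common decision with probability at most $\frac12$. All remaining probability falls on erroneous states. By solution preference, no member gains. ∎

## IV. CONCLUSION

We have shown that among sufficiently large networks excluding a fixed minor, only odd rings have a deterministic $n-1$-strong-equilibrium for consensus. The size threshold must be at least exponential in the order of the excluded clique. The restriction to deterministic algorithms cannot be removed, even for planar networks.

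Two questions remain. The message lengths in Algorithm 1 grow as a tower of exponentials in $n$, and we do not know whether polynomial length suffices. We also do not know exactly which networks have a randomized $n-1$-strong-equilibrium.
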